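# Sharp Performance Bounds for Controller Reduction in Normalized Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the change in the continuous-time normalized Linear Quadratic Gaussian (LQG) cost when a stabilizing controller is replaced by a nearby one. Plants and controllers are strictly proper and may be multivariable and unstable. Suppose the loop has stability margin at least $\sin\beta$ and the two controllers are within $\nu$-gap $\sin\theta$, where $0<\theta<\beta<\pi/2$. We show that the new cost is at most $\kappa(\beta,\theta)(J+S)$. Here $J$ is the old cost, $\kappa$ is explicit, and $S$ is a signed term that does not involve the plant. The factor $\kappa$ is optimal for every plant on which a margin above $\sin\beta$ is achievable.

For LQG-balanced truncation, $S\le0$ and $\theta$ is determined by the discarded characteristic values. If $\theta<\beta$, the relative cost increase is at most $34\,\theta/\sin(\beta-\theta)$. This is tight up to a constant factor when $\tan\beta\le1/3$. Under the small-gain hypothesis of Ren, Zheng, Fazel and Li, we also lower the order of the singularity in their bound from two to one, which is optimal.

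## 1 Introduction

Controller reduction replaces a controller by one with fewer states while retaining stability and most of the closed-loop performance [2]. The classical performance results concern controllers with special structure, such as observer-based ones [3]. Policy optimization for LQG control produces controllers without that structure, and non-minimal controllers are central to its analysis [19, 20]. Guarantees are therefore needed for arbitrary stabilizing controllers.

Ren, Zheng, Fazel and Li [1, Theorem 2] proved such a guarantee. Let $\mathbf K$ stabilize $\mathbf G$, and put $\mathbf X=(I-\mathbf{GK})^{-1}\mathbf G$. If $\mathbf\Delta=\mathbf K_r-\mathbf K$ is stable and $\|\mathbf X\|_\infty\|\mathbf\Delta\|_\infty<1$, then $\mathbf K_r$ is stabilizing and the normalized LQG cost obeys

$$
J(\mathbf K_r)\le\frac{J(\mathbf K)+S_1+S_2}{(1-\|\mathbf X\|_\infty\|\mathbf\Delta\|_\infty)^2}. \tag{1}
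$$

The terms $S_1,S_2\ge0$ contain the $\mathcal H_2$ norm of $\mathbf\Delta$. In continuous time, neither $\|\mathbf\Delta\|_\infty$ nor the discarded singular values control this norm. Thus (1) does not bound the relative loss in terms of those values. It also requires the unstable part of the controller to stay fixed, and [1] leaves open the removal of unstable modes from multiple-input multiple-output (MIMO) controllers. We ask two questions.

1. *What are the right factor and the right additive term in a bound such as (1)?*
2. *Can a general MIMO controller be reduced, unstable modes included, with a relative cost bound that uses only the discarded singular values and the stability margin?*

**Our contributions.** We work in the normalized, strictly proper setting of [1]. To each controller we attach a number $h(\mathbf K)$, computed from its own Riccati equation, and we set $S=h(\mathbf K_r)-h(\mathbf K)$.

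- For margin at least $\sin\beta$ and $\nu$-gap at most $\sin\theta<\sin\beta$, Theorem 1 gives $\kappa^{-1}J(\mathbf K)+S\le J(\mathbf K_r)\le\kappa(J(\mathbf K)+S)$, with $\kappa\to1$ as $\theta\to0$. The perturbation may be unstable.
- Under the hypothesis of (1), Theorem 2 gives a bound in which $S$ replaces the terms in $\|\mathbf\Delta\|_2$ and the singularity has order one.
- Theorem 3 answers the second question with LQG-balanced truncation, provided the discarded values $\mu$ satisfy $2\sum\arctan\mu<\beta$. Under the analogous condition, Corollary 2 gives a quadratic relative bound for the classical reduced-order LQG design.
- Theorem 4 shows that the factor $\kappa$ in the upper bound and the order of the singularity are optimal. For $\tan\beta\le1/3$, it also shows that Theorem 3 is tight up to a constant factor.

The constants do not depend on orders, on input and output dimensions, or on time scales.

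### 1.1 Related work

The closest result is (1). Bounds for coprime factor reduction of observer-based controllers appear in [3], and a priori bounds on $\mathcal H_\infty$ performance appear in [9, 10]. Robustness in terms of angles between graphs is classical [5, 6], and the stability assertion of Theorem 1 is Vinnicombe's [5].

LQG balancing is due to Jonckheere and Silverman [7], and its coprime factor error bound is due to Meyer [8]. Recent extensions [11, 12] also measure the error in the gap metric or in coprime factors. We use this algorithm unchanged, and our contribution is the cost bound.

The LQG cost under plant perturbations is studied in [13–16], with quadratic estimates in [14, 16]. The bounds of [14–16] are in discrete time, where the $\mathcal H_\infty$ norm controls the $\mathcal H_2$ norm. We know of no earlier continuous-time bound on the relative LQG loss that uses only the margin and the discarded values.

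The identities of Section 3.1 are forms of Bode's sensitivity integral [17], and we do not claim them as new. Lemma 4 is a matrix analogue of classical estimates for analytic functions with positive real part. Its proof uses the matrix phases studied in [18].

### 1.2 Paper outline

Section 2 fixes the setting. Section 3 proves the perturbation bounds, and Section 4 applies them to truncation. Section 5 treats tightness, Section 6 gives examples, and Section 7 concludes. Three technical proofs are in the appendix.

### 1.3 Notation

Transfer matrices are real-rational, and $\mathbf F^*(s)=\mathbf F(-s)^{\mathsf T}$. The stable strictly proper ones form $\mathcal{RH}_2$. We write

$$
\langle f\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}f(j\omega)\,d\omega,\qquad
\|\mathbf F\|_2^2=\langle\|\mathbf F\|_F^2\rangle,\qquad
\|\mathbf F\|_\infty=\sup_\omega\sigma_{\max}(\mathbf F(j\omega)).
$$

The Hermitian part of a matrix $M$ is $\operatorname{He}M$. The angle between nonzero complex vectors is $\arccos(\operatorname{Re}x^*y/(|x||y|))$, and it obeys the triangle inequality. Finally,

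$$
E=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad E_\perp=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad \varphi(z)=z^2-\log(1+z^2).
$$

The function $\varphi$ is increasing and convex on $[0,\infty)$.

## 2 Preliminaries and Problem Statement

### 2.1 Normalized coprime factors

Let $\mathbf F=C(sI-A)^{-1}B$ be minimal. Let $P_c,P_f$ be the stabilizing solutions of

$$
A^{\mathsf T}P_c+P_cA-P_cBB^{\mathsf T}P_c+C^{\mathsf T}C=0,\qquad
AP_f+P_fA^{\mathsf T}-P_fC^{\mathsf T}CP_f+BB^{\mathsf T}=0.
$$

The normalized coprime factors of $\mathbf F=\mathbf N\mathbf M^{-1}=\tilde{\mathbf M}^{-1}\tilde{\mathbf N}$ are [4, Chapter 13]

$$
\begin{aligned}
\mathbf R_{\mathbf F}&=\begin{bmatrix}\mathbf M\\ \mathbf N\end{bmatrix}
=\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}-B^{\mathsf T}P_c\\C\end{bmatrix}(sI-A+BB^{\mathsf T}P_c)^{-1}B,\\
\mathbf L_{\mathbf F}&=\begin{bmatrix}\tilde{\mathbf M}&-\tilde{\mathbf N}\end{bmatrix}
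=\begin{bmatrix}I&0\end{bmatrix}-C(sI-A+P_fC^{\mathsf T}C)^{-1}\begin{bmatrix}P_fC^{\mathsf T}&B\end{bmatrix}.
\end{aligned}
$$

Both are stable, and $\mathbf R_{\mathbf F}^*\mathbf R_{\mathbf F}=I$, $\mathbf L_{\mathbf F}\mathbf L_{\mathbf F}^*=I$. Define the *Riccati trace*

$$
h(\mathbf F)=\operatorname{tr}(B^{\mathsf T}P_cB)=\operatorname{tr}(CP_fC^{\mathsf T}),\qquad h(0)=0. \tag{2}
$$

The two traces agree because the Riccati equations make $A-BB^{\mathsf T}P_c$ and $A-P_fC^{\mathsf T}C$ similar through $I+P_fP_c$. The matrix $P_c$ is the observability Gramian of $\mathbf R_{\mathbf F}$, and $P_f$ is the controllability Gramian of $\mathbf L_{\mathbf F}$. Hence

$$
\|\mathbf R_{\mathbf F}-\mathbf R_{\mathbf F}(\infty)\|_2^2=\|\mathbf L_{\mathbf F}-\mathbf L_{\mathbf F}(\infty)\|_2^2=h(\mathbf F). \tag{3}
$$

### 2.2 Problem statement

The plant is $\dot x=Ax+B(u+w)$, $y=Cx+v$, with $m$ inputs, $p$ outputs and transfer matrix $\mathbf G$. The controller is $u=\mathbf Ky$. As in [1], we assume the following throughout.

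**Assumption 1.** Plants and controllers are strictly proper and minimally realized. The noises $w,v$ are independent standard white Gaussian noises. The cost $J$ is the steady-state mean of $|Cx|^2+|u|^2$.

Put $\mathbf Y=(I-\mathbf{GK})^{-1}$, $\mathbf X=\mathbf{YG}$, and

$$
\mathbf\Pi=\begin{bmatrix}I\\ \mathbf K\end{bmatrix}\begin{bmatrix}\mathbf Y&-\mathbf X\end{bmatrix},\qquad
\mathbf T=\mathbf\Pi-EE^{\mathsf T}=\begin{bmatrix}\mathbf{XK}&-\mathbf X\\ \mathbf{KY}&-\mathbf{KX}\end{bmatrix}.
$$

The controller is internally stabilizing exactly when $\mathbf T$ is stable, and then $J(\mathbf K)=\|\mathbf T\|_2^2$ [1, Lemmas 1 and 2]. The *stability margin* is $b(\mathbf G,\mathbf K)=1/\|\mathbf\Pi\|_\infty$ for a stabilizing controller, and zero otherwise.

Write $\mathbf L=\mathbf L_{\mathbf G}$ and $\mathbf R=\mathbf R_{\mathbf K}$. A subscript $r$ marks quantities formed with a second controller $\mathbf K_r$. We wish to bound $J(\mathbf K_r)$ in terms of $J(\mathbf K)$ and

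$$
S=h(\mathbf K_r)-h(\mathbf K).
$$

For $\theta<\pi/2$, the $\nu$-gap condition $\delta_\nu(\mathbf K,\mathbf K_r)\le\sin\theta$ means that $\sigma_{\min}(\mathbf R^*\mathbf R_r)\ge\cos\theta$ on the imaginary axis and that $\det(\mathbf R^*\mathbf R_r)$ has winding number zero there. It is symmetric in the two controllers.

**Lemma 1** (Vinnicombe [5]). *Let $0<\theta<\beta<\pi/2$. If $b(\mathbf G,\mathbf K)\ge\sin\beta$ and $\delta_\nu(\mathbf K,\mathbf K_r)\le\sin\theta$, then $\mathbf K_r$ stabilizes $\mathbf G$ and $b(\mathbf G,\mathbf K_r)\ge\sin(\beta-\theta)$.*

## 3 Robust stability and LQG performance

We first split the cost into a part that is known exactly and a remainder. The two bounds of this section come from estimating only the remainder.

### 3.1 A conservation law

Let $\mathbf\Gamma$ be $\mathbf R_{\mathbf G}$ with its two blocks interchanged. Then $\mathbf{L\Gamma}=0$, and $\mathbf U=[\mathbf L^*\ \ \mathbf\Gamma]$ is unitary on the imaginary axis. Define

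$$
\mathbf V=(\mathbf{LR})^{-1},\qquad \mathbf Z=\mathbf\Gamma^*\mathbf{RV}.
$$

The controller is stabilizing exactly when $\mathbf V$ is stable [4, Chapter 5]. Since $\mathbf\Pi=\mathbf{RVL}$,

$$
\mathbf U^*\mathbf{RV}=\begin{bmatrix}I\\ \mathbf Z\end{bmatrix},\qquad
\mathbf V^*\mathbf V=I+\mathbf Z^*\mathbf Z,\qquad
\mathbf U^*\mathbf{\Pi U}=\begin{bmatrix}I&0\\ \mathbf Z&0\end{bmatrix}. \tag{4}
$$

In particular, $\|\mathbf\Pi\|_\infty=\|I-\mathbf\Pi\|_\infty=\|\mathbf V\|_\infty=(1+\|\mathbf Z\|_\infty^2)^{1/2}$.

Fix one stabilizing controller $\mathbf K_0$. By the Youla parametrization [4, Chapter 12], the stabilizing controllers correspond exactly to

$$
\mathbf{RV}=\mathbf R_0\mathbf V_0+\mathbf{\Gamma Q},\qquad \mathbf Z=\mathbf Z_0+\mathbf Q,\qquad \mathbf Q\in\mathcal{RH}_2. \tag{5}
$$

Let $z_1\ge\dots\ge z_p$ be the singular values of $\mathbf Z(j\omega)$, padded with zeros if necessary. Let $z_i'$ be those of $\mathbf Z_r(j\omega)$.

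**Lemma 2.** *If $\mathbf K$ stabilizes $\mathbf G$, then*

$$
J(\mathbf K)=\Big\langle\sum_i z_i^2\Big\rangle,\qquad
\Big\langle\sum_i\log(1+z_i^2)\Big\rangle=h(\mathbf G)+h(\mathbf K), \tag{6}
$$

$$
J(\mathbf K)=h(\mathbf G)+h(\mathbf K)+\|\mathbf V-I\|_2^2. \tag{7}
$$

*Proof.* Let $f$ be analytic on the closed right half-plane, with $f(s)=c/s+O(s^{-2})$ at infinity and $c$ real. Integration around a large half-disc gives

$$
\langle2\operatorname{Re}f\rangle=c. \tag{8}
$$

By (4), $\|\mathbf T\|_F^2=\|\mathbf Z\|_F^2-2\operatorname{Re}\operatorname{tr}(\mathbf{XK})$. Since $\mathbf{XK}$ is stable and $O(s^{-2})$, the first identity follows.

The formulas of Section 2.1 give $\mathbf V=I+V_1/s+O(s^{-2})$ with $\operatorname{tr}V_1=h(\mathbf G)+h(\mathbf K)$. Both $\mathbf V$ and its inverse are stable, so (8) applies to $\log\det\mathbf V$. Together with (4), this proves the second identity. For (7), integrate

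$$
\|\mathbf Z\|_F^2=\|\mathbf V-I\|_F^2+2\operatorname{Re}\operatorname{tr}(\mathbf V-I)
$$

and use (8) again. ∎

When both controllers are stabilizing, (6) gives

$$
J(\mathbf K)+S=\Big\langle\sum_i\big[\varphi(z_i)+\log(1+z_i'^2)\big]\Big\rangle\ge0. \tag{9}
$$

An estimate of $z_i'^2$ by a multiple of $z_i^2$ must fail where $z_i=0<z_i'$. The logarithm in (9) covers these frequencies.

### 3.2 An optimal bound on the perturbed LQG cost

For $0<\theta<\beta<\pi/2$, define

$$
\kappa=\kappa(\beta,\theta)=\frac{\cot^2(\beta-\theta)}{\cot^2\beta+2\log\dfrac{\sin\beta}{\sin(\beta-\theta)}}.
$$

**Theorem 1.** *Let $0<\theta<\beta<\pi/2$, $b(\mathbf G,\mathbf K)\ge\sin\beta$, and $\delta_\nu(\mathbf K,\mathbf K_r)\le\sin\theta$. Then $\mathbf K_r$ stabilizes $\mathbf G$, and*

$$
\kappa^{-1}J(\mathbf K)+S\le J(\mathbf K_r)\le\kappa\,\big(J(\mathbf K)+S\big). \tag{10}
$$

*Moreover, $1\le\kappa\le\sin^2\beta/\sin^2(\beta-\theta)$.*

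The proof uses two scalar inequalities, proved in Appendix A.1.

**Lemma 3.** *(a) If $0\le x\le\pi/2-\beta+\theta$, $0\le y<\pi/2$ and $x\le y+\theta$, then*

$$\tan^2x\le\kappa\,[\varphi(\tan y)+\log(1+\tan^2x)].$$

*(b) If $z,z'\ge0$, $q\ge1$ and $1+z'^2\le q(1+z^2)$, then $z'^2\le q\,[\varphi(z)+\log(1+z'^2)]$.*

*Proof of Theorem 1.* Stability follows from Lemma 1. Fix a frequency, and put $a_i=\arctan z_i$ and $a_i'=\arctan z_i'$. By (4), $a_i\le\pi/2-\beta$, and the numbers $\cos a_i$ are the singular values of $\mathbf{LR}$ in increasing order.

By the Courant–Fischer theorem, $\operatorname{ran}\mathbf R$ has a subspace of dimension $p-i+1$ whose nonzero vectors all lie within angle $a_i$ of $\operatorname{ran}\mathbf L^*$. Orthogonal projection onto $\operatorname{ran}\mathbf R_r$ is injective on this subspace and turns each vector by at most $\theta$. Applying Courant–Fischer to the image gives $a_i'\le a_i+\theta$. By symmetry, $a_i\le a_i'+\theta$.

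Apply Lemma 3(a) with $(x,y)=(a_i',a_i)$, sum over $i$, and integrate. By (6) and (9), this is the upper bound. The choice $(x,y)=(a_i,a_i')$ gives $J(\mathbf K)\le\kappa(J(\mathbf K_r)-S)$, which is the lower bound.

Finally, $\kappa=z'^2/[\varphi(z)+\log(1+z'^2)]$ with $z=\cot\beta<z'=\cot(\beta-\theta)$. Monotonicity of $\varphi$ gives $\kappa\ge1$, and Lemma 3(b) gives the upper estimate. ∎

Since $\kappa\to1$ as $\theta\to0$, the two sides of (10) identify $S$ as the part of the cost change that a small gap does not control. Unlike $S_1+S_2$ in (1), it is independent of the plant and can be negative.

### 3.3 Stable additive perturbations

We now return to the hypothesis of (1), in a slightly weaker form.

**Theorem 2.** *Let $\mathbf K$ stabilize $\mathbf G$, and put $\gamma=1/b(\mathbf G,\mathbf K)$. Suppose $\mathbf\Delta=\mathbf K_r-\mathbf K$ is stable, $\|\mathbf\Delta\|_\infty\le\delta$, and $\|\mathbf{X\Delta}\|_\infty\le\rho<1$. Then $\mathbf K_r$ stabilizes $\mathbf G$, and*

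$$
J(\mathbf K_r)\le(1+\delta)^2\big[(1+\varepsilon)^2J(\mathbf K)+S\big],\qquad
\varepsilon=2\gamma\delta+\frac{2\gamma^2\delta^2}{\sqrt{1-\rho}}. \tag{11}
$$

The bound grows like $(1-\rho)^{-1}$ as $\rho\to1$, whereas (1) has a singularity of order two. We do not claim that (11) is numerically smaller on every instance. The better order comes from the next lemma, proved in Appendix A.2. A frequency-by-frequency estimate would put $\eta^2$ in its denominator.

**Lemma 4.** *Let $\mathbf F\in\mathcal{RH}_2$ be square, with $\operatorname{He}(I-\mathbf F)\succeq\eta I$ on the imaginary axis for some $\eta>0$. Then $\mathbf W=(I-\mathbf F)^{-1}-I$ belongs to $\mathcal{RH}_2$, and $\|\mathbf W\|_2^2\le4\|\mathbf F\|_2^2/\eta$.*

*Proof of Theorem 2.* Write $J=J(\mathbf K)$. Apply Lemma 4 with $\mathbf F=\mathbf{X\Delta}$ and $\eta=1-\rho$. Since $\|\mathbf X\|_2^2\le J$, we get a stable $\mathbf W$ with $\|\mathbf W\|_2\le2\delta\sqrt{J/(1-\rho)}$.

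The identities $\mathbf Y_r=(I+\mathbf W)\mathbf Y$ and $\mathbf W=\mathbf{X\Delta}(I+\mathbf W)$ give

$$
\mathbf\Pi_r-\mathbf\Pi=(I-\mathbf\Pi)E_\perp\mathbf\Delta(I+\mathbf W)E^{\mathsf T}\mathbf\Pi.
$$

This is stable, so $\mathbf K_r$ is stabilizing. With $\hat{\mathbf\Delta}=E_\perp\mathbf\Delta E^{\mathsf T}$, the right side equals $\hat{\mathbf\Delta}+\mathbf\Xi$, where

$$
\mathbf\Xi=-\mathbf T\hat{\mathbf\Delta}+(I-\mathbf\Pi)\hat{\mathbf\Delta}\mathbf T+(I-\mathbf\Pi)E_\perp\mathbf{\Delta W}E^{\mathsf T}\mathbf\Pi.
$$

As $\gamma\ge1$, we have $\|\mathbf\Xi\|_2\le(1+\gamma)\delta\sqrt J+\gamma^2\delta\|\mathbf W\|_2\le\varepsilon\sqrt J$.

Recall from (4) that $\mathbf Z=\mathbf\Gamma^*\mathbf{\Pi L}^*$. Let $\tilde z_i$ be the singular values of $\mathbf Z+\mathbf\Gamma^*\mathbf{\Xi L}^*$. This matrix is within spectral norm $\delta$ of $\mathbf Z_r$. Hence $z_i'\le\tilde z_i+\delta$, and $1+z_i'^2\le(1+\delta)^2(1+\tilde z_i^2)$. Lemma 3(b) yields

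$$
J(\mathbf K_r)\le(1+\delta)^2\Big\langle\sum_i\big[\varphi(\tilde z_i)+\log(1+z_i'^2)\big]\Big\rangle.
$$

Since $0\le\varphi'(z)\le2z$,

$$
\varphi(\tilde z_i)\le\varphi(z_i)+2z_i|\tilde z_i-z_i|+|\tilde z_i-z_i|^2.
$$

Mirsky's inequality for singular values gives $\sum_i|\tilde z_i-z_i|^2\le\|\mathbf\Xi\|_F^2$. By Cauchy–Schwarz and (9), the integral above is at most $J+S+(2\varepsilon+\varepsilon^2)J$. ∎

## 4 Controller reduction via balanced truncation

To obtain a relative bound, we must control $S$. We do this for two kinds of balancing.

### 4.1 Truncation of the stable part

Algorithm 2 of [1] applies ordinary balanced truncation to the stable part of $\mathbf K$ and keeps the rest. Suppose no Hankel singular value is both retained and discarded. Then $\mathbf\Delta$ is stable, and $\|\mathbf\Delta\|_\infty$ is at most twice the sum of the distinct discarded values [4, Chapter 7]. Call this bound $\delta$.

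**Corollary 1.** *In this setting, suppose that $\mathbf K$ stabilizes $\mathbf G$, that $\mathbf K$ has no poles on the imaginary axis, and that $\rho=\delta\|\mathbf X\|_\infty<1$. With $\varepsilon$ as in (11),*

$$
J(\mathbf K_r)\le(1+\delta)^2\big[(1+\varepsilon)^2+2\delta\|\mathbf K\|_\infty\big]J(\mathbf K).
$$

*Proof.* Let $\lambda_k$ be the unstable poles of $\mathbf K$, with multiplicity. They are the right half-plane zeros of $\det\mathbf M$, where $\mathbf M$ is the upper block of $\mathbf R$. Apply (8) to the logarithm of $\det\mathbf M\prod_k(s+\bar\lambda_k)/(s-\lambda_k)$. Since $\mathbf M^*(I+\mathbf K^*\mathbf K)\mathbf M=I$, this gives

$$
h(\mathbf K)=\langle\log\det(I+\mathbf K^*\mathbf K)\rangle+2\sum_k\operatorname{Re}\lambda_k.
$$

The same formula holds for $\mathbf K_r$, with the same poles.

A stable balanced system with Gramian $\Sigma$ and input matrix $B$ has squared $\mathcal H_2$ norm $\operatorname{tr}(B^{\mathsf T}\Sigma B)$, which truncation cannot increase. Stable and antistable parts are orthogonal, so $\|\mathbf K_r\|_2\le\|\mathbf K\|_2$. Let $s_i,s_i'$ be the singular values of $\mathbf K(j\omega)$ and $\mathbf K_r(j\omega)$. By convexity of $\varphi$,

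$$
S\le\Big\langle\sum_i[\varphi(s_i)-\varphi(s_i')]\Big\rangle\le\delta\Big\langle\sum_i\varphi'(s_i)\Big\rangle.
$$

Now $\varphi'(z)=2z^3/(1+z^2)\le2z\log(1+z^2)$, so $S\le2\delta\|\mathbf K\|_\infty h(\mathbf K)$. By (7), $h(\mathbf K)\le J(\mathbf K)$. Theorem 2 finishes the proof. ∎

### 4.2 Truncation of a general controller

Every controller of order $q$ has a realization $(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$ in which its own Riccati solutions satisfy $P_c=P_f=\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_q)$, with $\mu_1\ge\dots\ge\mu_q>0$ [7]. The $\mu_i$ are its *characteristic values*.

Choose $r<q$ with $r=0$ or $\mu_r>\mu_{r+1}$. The *LQG-balanced truncation* $\mathbf K_r$ keeps the first $r$ states. Let $\Sigma_2$ and $B_2$ be the discarded blocks of $\Sigma$ and $B_{\mathsf K}$. Define

$$
\theta=2\sum_{\mu\in\{\mu_{r+1},\dots,\mu_q\}}\arctan\mu, \tag{12}
$$

where each distinct value is counted once.

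**Theorem 3.** *Let $b(\mathbf G,\mathbf K)\ge\sin\beta$, and let $\mathbf K_r$ be an LQG-balanced truncation of $\mathbf K$ with $\theta<\beta<\pi/2$. Then $\mathbf K_r$ stabilizes $\mathbf G$, we have $S=-\operatorname{tr}(B_2^{\mathsf T}\Sigma_2B_2)\le0$, and both inequalities in (10) hold. In addition,*

$$
J(\mathbf K_r)\le(1+\zeta)^2J(\mathbf K)+S,\qquad \zeta=\frac{4\theta}{\sqrt{\sin\beta\,\sin(\beta-\theta)}}. \tag{13}
$$

*In particular,*

$$
J(\mathbf K_r)\le\min\left\{\frac{\sin^2\beta}{\sin^2(\beta-\theta)},\ 1+\frac{34\,\theta}{\sin(\beta-\theta)}\right\}J(\mathbf K). \tag{14}
$$

No assumption is made on the poles of either controller. The proof uses two lemmas. The first restates Meyer's bound in terms of angles.

**Lemma 5.** *For an LQG-balanced truncation with $\theta<\pi/2$,*

$$
S=-\operatorname{tr}(B_2^{\mathsf T}\Sigma_2B_2),\qquad
\|\mathbf R_r-\mathbf R\|_\infty\le2\sin(\theta/2),\qquad
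\delta_\nu(\mathbf K,\mathbf K_r)\le\sin\theta.
$$

*Proof.* We use the following known facts [7, 8]. The truncated realization is minimal and LQG-balanced, with values $\mu_1,\dots,\mu_r$. The Hankel singular values of $\mathbf R$ are $\mu_i/\sqrt{1+\mu_i^2}$, and $\mathbf R_r$ is its ordinary balanced truncation. The formula for $S$ now follows from (2).

Remove the distinct values one at a time, smallest first. Removing $\mu$ changes the normalized factor by at most $2\sin(\arctan\mu)$ in norm. The factors before and after this step are isometries on the axis. So the image of each unit vector turns by at most $2\arctan\mu$.

Adding these angles, $\mathbf Rv$ and $\mathbf R_rv$ make an angle of at most $\theta$. This proves the norm bound and gives $\operatorname{He}(\mathbf R^*\mathbf R_r)\succeq(\cos\theta)I$. Thus $\sigma_{\min}(\mathbf R^*\mathbf R_r)\ge\cos\theta$. The segment from $\mathbf R^*\mathbf R_r$ to $I$ consists of invertible matrices, so the winding number is zero. ∎

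**Lemma 6.** *Let $0<\theta<\beta<\pi/2$ and $b(\mathbf G,\mathbf K)\ge\sin\beta$. Any controller $\mathbf K_r$ with $\|\mathbf R_r-\mathbf R\|_\infty\le2\sin(\theta/2)$ is stabilizing and satisfies*

$$
\|\mathbf V_r-\mathbf V\|_2^2\le\zeta^2\bar J,\qquad \bar J=J(\mathbf K)+\max\{S,0\}.
$$

*Proof.* Put $\mathbf D=\mathbf R_r-\mathbf R$ and $\mathbf F=-\mathbf{LDV}\in\mathcal{RH}_2$. Then $\|\mathbf D\|_\infty\le\theta$ and $I-\mathbf F=\mathbf{LR}_r\mathbf V$.

Fix a frequency and a unit vector $v$. Set $x=\mathbf Rv$, $x_r=\mathbf R_rv$ and $x_0=\mathbf L^*\mathbf Lx$. The angle $a$ between $x$ and $x_0$ satisfies $\cos a=|x_0|=|\mathbf Lx|\ge\sin\beta$. The angle between $x$ and $x_r$ is at most $\theta$. Since $\cos(a+\theta)/\cos a$ decreases in $a$,

$$
\operatorname{Re}\,(\mathbf Lx)^*\mathbf Lx_r=\operatorname{Re}x_0^*x_r\ge\cos a\cos(a+\theta)\ge\eta|\mathbf Lx|^2,
\qquad \eta=\frac{\sin(\beta-\theta)}{\sin\beta}.
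$$

Here $\mathbf Lx_r=(I-\mathbf F)\mathbf Lx$, and $\mathbf{LR}$ is invertible. Hence $\operatorname{He}(I-\mathbf F)\succeq\eta I$. By Lemma 4, $\mathbf V_r=\mathbf V(I+\mathbf W)$ is stable, and

$$
\|\mathbf V_r-\mathbf V\|_2\le\frac{2\|\mathbf F\|_2}{\sqrt{\sin\beta\,\sin(\beta-\theta)}}. \tag{15}
$$

To bound $\|\mathbf F\|_2$, put $\mathbf H=(\mathbf R+\mathbf R_r)/2-E$. Subtracting $\mathbf R^*\mathbf R=I$ from $\mathbf R_r^*\mathbf R_r=I$ gives

$$
E^{\mathsf T}\mathbf D+\mathbf D^*E=-(\mathbf H^*\mathbf D+\mathbf D^*\mathbf H).
$$

The two terms on the left are stable and antistable, so they are orthogonal. Therefore $\sqrt2\,\|E^{\mathsf T}\mathbf D\|_2\le2\theta\|\mathbf H\|_2$. Now write

$$
-\mathbf F=\mathbf{LD}(\mathbf V-I)+(\mathbf L-E^{\mathsf T})\mathbf D+E^{\mathsf T}\mathbf D.
$$

By (3), $\|\mathbf H\|_2^2\le\max\{h(\mathbf K),h(\mathbf K_r)\}$. Using (3), (7) and Cauchy–Schwarz,

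$$
\|\mathbf F\|_2\le\theta\Big(\|\mathbf V-I\|_2+\sqrt{h(\mathbf G)}+\sqrt2\,\|\mathbf H\|_2\Big)\le2\theta\sqrt{\bar J}.
$$

Substitute this into (15). ∎

*Proof of Theorem 3.* Lemma 5 and Theorem 1 give the first assertions. Since $S\le0$, Lemma 6 holds with $\bar J=J(\mathbf K)$. By (7), $\|\mathbf V-I\|_2^2\le J(\mathbf K)$, and

$$
J(\mathbf K_r)-J(\mathbf K)-S=\|\mathbf V_r-I\|_2^2-\|\mathbf V-I\|_2^2\le(2\zeta+\zeta^2)J(\mathbf K).
$$

This is (13). Put $t=\theta/\sin(\beta-\theta)$. Since $\theta/\sin\beta\le\min\{t,\pi/2\}$, we have $2\zeta+\zeta^2\le(8+8\pi)t\le34t$. Together with the estimate of $\kappa$ in Theorem 1, this gives (14). ∎

**Remark 1** (Unstable modes). Let $\chi,\chi_r$ be the closed-loop characteristic polynomials, and let $d,d_r$ be those of the two controllers. Then

$$
\det\big(I-\mathbf X(\mathbf K_r-\mathbf K)\big)=\frac{\det(I-\mathbf{GK}_r)}{\det(I-\mathbf{GK})}=\frac{\chi_r\,d}{\chi\,d_r}.
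$$

If $\mathbf K$ is stabilizing, this vanishes at every unstable mode that is removed. So $(I-\mathbf X(\mathbf K_r-\mathbf K))^{-1}$ is then unstable. The proofs of Theorems 1 and 3 of [1] both need this inverse to be stable (the hypothesis of their Theorem 3 is printed with the opposite sign of the perturbation). Those arguments therefore cannot certify the removal of an unstable mode. Section 6.2 shows that our Theorem 3 can.

### 4.3 Reduced-order LQG design

The design of [7] truncates the plant instead and uses the optimal controller of the truncated model. Let $J^\star(\mathbf G)$ denote the optimal cost over controllers of all orders.

**Corollary 2.** *Let $\mathbf G_r$ be an order-$r$ LQG-balanced truncation of $\mathbf G$, with $\theta$ computed by (12) from the characteristic values of $\mathbf G$. Let $\mathbf K$ be the optimal controller for $\mathbf G_r$, which has order at most $r$. If $b(\mathbf G_r,\mathbf K)\ge\sin\beta$ and $\theta<\beta<\pi/2$, then $\mathbf K$ stabilizes $\mathbf G$, and its cost on $\mathbf G$ satisfies*

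$$
J(\mathbf K)\le\left(1+\frac{30\,\theta^2}{\sin\beta\,\sin(\beta-\theta)}\right)J^\star(\mathbf G).
$$

*Proof.* In this proof, a subscript $r$ refers to the loop $(\mathbf G_r,\mathbf K)$. Let $[\cdot]_+$ denote the stable part. By (5) and (6),

$$
J(\mathbf K)-J^\star(\mathbf G)=\|[\mathbf Z]_+\|_2^2,\qquad [\mathbf Z_r]_+=0.
$$

The standard formula $J^\star=\operatorname{tr}(B^{\mathsf T}P_cB)+\operatorname{tr}(B^{\mathsf T}P_cP_fP_cB)$ [4, Chapter 14] reads $J^\star(\mathbf G)=h(\mathbf G)+\operatorname{tr}(B^{\mathsf T}\Sigma^3B)$ in balanced coordinates. Hence

$$
J^\star(\mathbf G_r)\le J^\star(\mathbf G_r)+h(\mathbf G)-h(\mathbf G_r)\le J^\star(\mathbf G).
$$

Regard $\mathbf K^{\mathsf T}$ as a plant, $\mathbf G_r^{\mathsf T}$ as its nominal controller, and $\mathbf G^{\mathsf T}$ as the perturbed controller. This transposes $\mathbf V_r$ and $\mathbf V$, and it preserves margins, Riccati traces and costs. Lemmas 5 and 6 show that $\mathbf V$ is stable and that $\|\mathbf V-\mathbf V_r\|_2\le\zeta\sqrt{J^\star(\mathbf G)}$. Next,

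$$
\mathbf Z-\mathbf Z_r=\mathbf\Gamma^*\mathbf R(\mathbf V-\mathbf V_r)+(\mathbf\Gamma-\mathbf\Gamma_r)^*(\mathbf{RV}_r-E)+(\mathbf\Gamma-\mathbf\Gamma_r)^*E.
$$

The last term is antistable. Lemma 5 gives $\|\mathbf\Gamma-\mathbf\Gamma_r\|_\infty\le\theta$. By (3) and (7),

$$
\|\mathbf{RV}_r-E\|_2\le\|\mathbf V_r-I\|_2+\sqrt{h(\mathbf K)}\le\sqrt{2J^\star(\mathbf G)}.
$$

Thus $\|[\mathbf Z]_+\|_2^2\le(\zeta+\sqrt2\,\theta)^2J^\star(\mathbf G)$. The claim follows because $(4+\sqrt2)^2<30$. ∎

## 5 Tightness of the bounds

**Theorem 4.** *Let $0<\theta<\beta<\pi/2$.*

*(a) Let $\mathbf G$ be any plant that has a controller with margin greater than $\sin\beta$. For every $\kappa'<\kappa(\beta,\theta)$, there are controllers $\mathbf K,\mathbf K_r$, of unrestricted orders, that satisfy the hypotheses of Theorem 1 and have $J(\mathbf K_r)>\kappa'(J(\mathbf K)+S)$.*

*(b) If $\tan\beta\le1/3$, there is an instance of Theorem 3, with $q=1$ and $r=0$, in which*

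$$
J(\mathbf K_r)\ge\Big(1+\frac{0.4\,\theta}{\sin(\beta-\theta)}\Big)J(\mathbf K).
$$

*(c) There are instances of Theorem 2 with $\rho\to1$ in which $\gamma$, $\delta$, $J(\mathbf K)$ and $S$ stay bounded, while $(1-\rho)J(\mathbf K_r)$ stays bounded away from zero.*

Part (a) is proved in Appendix A.3. The other parts, and the examples below, use first-order loops. In the scalar case, (4) gives $|\mathbf Z|=|\mathbf G+\mathbf K^*|/|1-\mathbf{GK}|$. For a stable loop with $\mathbf G=g/(s+a)$ and $\mathbf K=-k/(s+c)$, it follows that

$$
|\mathbf Z(j\omega)|^2=\frac{(gc-ka)^2+(g+k)^2\omega^2}{(ac+gk)^2+(a^2+c^2-2gk)\omega^2+\omega^4}, \tag{16}
$$

$$
J(\mathbf K)=\frac1{2(a+c)}\left[(g+k)^2+\frac{(gc-ka)^2}{ac+gk}\right]. \tag{17}
$$

*Proof of (b) and (c).* Put $k=\tan\theta$ and $\tau=\tan(\beta-\theta)$, so that $k+\tau\le\tan\beta\le1/3$. Take

$$
\mathbf G=\frac1{s+\tau},\qquad \mathbf K=-\frac k{s+1},\qquad \mathbf K_r=0.
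$$

The characteristic value of $\mathbf K$ solves $k\mu^2+2\mu=k$. So $\mu=\tan(\theta/2)$, in agreement with (12).

In (16), $|\mathbf Z(0)|^2=\cot^2\beta\ge9$, while the ratio of the coefficients of $\omega^2$ is at most $16/3$. The maximum is therefore at $\omega=0$, and $b(\mathbf G,\mathbf K)=\sin\beta$. Since $J(\mathbf K_r)=1/(2\tau)$, formula (17) gives

$$
\frac{J(\mathbf K_r)}{J(\mathbf K)}-1
\ge\frac{1+1/\tau}{(1+k)^2+1/(k+\tau)}-1
=\frac k\tau\cdot\frac{1-(2+k)\tau(k+\tau)}{1+(1+k)^2(k+\tau)}
\ge\frac{20}{43}\cdot\frac k\tau.
$$

Now $k\ge\theta$ and $\cos(\beta-\theta)\ge3/\sqrt{10}$, which proves (b).

In the same example, $\mathbf{X\Delta}=k/(s^2+(1+\tau)s+k+\tau)$ has norm $\rho=k/(k+\tau)$, attained at $\omega=0$. Hence $(1-\rho)J(\mathbf K_r)=1/(2(k+\tau))\ge3/2$. Let $\theta\uparrow\beta$ with $\beta$ fixed. Then $\rho\to1$, while $\gamma=1/\sin\beta$, $\delta=k$, $J(\mathbf K)$ and $S=1-\sqrt{1+k^2}$ stay bounded. This proves (c). ∎

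## 6 Numerical Examples

### 6.1 The effect of the additive term

Take $\mathbf G=a/(s+a)$, $\mathbf K=-k/(s+1)$ and $\mathbf K_r=0$, with $0<k=\tan\theta\le1/3$. For small $a>0$, (16) gives the margin $\sin\beta$ with $\beta=\pi/4+\theta$. So both (1) and Theorem 3 apply, and $\kappa\le2$.

As $a\to0$, $J(\mathbf K)\to k^2/2$, and the bound (1) is never below $J(\mathbf K)$. In contrast, $S=1-\sqrt{1+k^2}$, so the upper bound in (10) has limit at most $k^4/4$. For $k=0.1$, this is at least 200 times smaller, and it certifies that truncation lowers the cost.

Now exchange the two controllers. The nominal cost is $a/2$, the margin is $1/\sqrt2$, and $\|\mathbf\Delta\|_\infty=k$. The cost ratio tends to infinity as $a\to0$, however small $k$ is. Thus a bound for general perturbations needs an additive term.

### 6.2 Truncating an unstable mode

Let $\mathbf G=-1/(s+2)$ and

$$
A_{\mathsf K}=-\begin{bmatrix}19/180&0.91\\0.91&4.95\end{bmatrix},\qquad
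B_{\mathsf K}=C_{\mathsf K}^{\mathsf T}=\begin{bmatrix}1\\1\end{bmatrix}.
$$

This realization is LQG-balanced with $\Sigma=\operatorname{diag}(0.9,0.1)$. It has an unstable pole, since $\det A_{\mathsf K}<0$. Its truncation $\mathbf K_r=1/(s+19/180)$ is stable, and $\theta=2\arctan0.1<0.2$.

By (16), $\|\mathbf Z_r\|_\infty=341/218$, so $b(\mathbf G,\mathbf K_r)>\sin0.56$. Lemmas 1 and 5 then give $b(\mathbf G,\mathbf K)>\sin0.36$. The hypotheses of Theorem 3 therefore hold with $\beta=0.36$, and the truncation removes the unstable pole. The costs are $J(\mathbf K)\approx1.79$ and $J(\mathbf K_r)\approx1.65$.

## 7 Conclusion

For perturbations within the stability margin, the normalized LQG cost changes by a difference of Riccati traces, up to a factor that depends only on the margin and the $\nu$-gap. We determined the best factor in the upper bound. LQG-balanced truncation never increases the Riccati trace, which gives a relative cost bound for general MIMO controllers whenever $\theta<\beta$. We have not determined the exact worst-case constant for this truncation, and we have not treated LQG costs outside the normalized class.

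## Appendix A Technical proofs

### A.1 Proof of Lemma 3

(a) The case $x=0$ is trivial. For $0<x<\pi/2$, put

$$
u=\tan x,\qquad v=\tan\max\{x-\theta,0\},\qquad f(x)=\varphi(v)+\log(1+u^2).
$$

Then $f'=2(u+v^3)$ and $(u^2)'=2(u+u^3)$. Since $0\le v<u$,

$$
\frac{d}{dx}\,\frac{u+v^3}{u+u^3}
=-\frac{(u-v)(2u^2+2uv-v^2+3uv^3)}{u^2(1+u^2)}\le0.
$$

Both $f$ and $u^2$ vanish at zero. So $f(x)/\tan^2x$ is a weighted average of this nonincreasing ratio over $[0,x]$, and it is nonincreasing too. Its value at $x=\pi/2-\beta+\theta$ is $1/\kappa$. Hence $\tan^2x\le\kappa f(x)$ on the stated range. Finally, $\varphi(v)\le\varphi(\tan y)$.

(b) If $z'\le z$, use $z'^2=\varphi(z')+\log(1+z'^2)$ and monotonicity of $\varphi$. Otherwise $1+z'^2=t(1+z^2)$ with $1<t\le q$. Since $t-1\le t\log t$,

$$
z'^2=tz^2+t-1\le t(z^2+\log t)=t\,[\varphi(z)+\log(1+z'^2)].\qquad∎
$$

### A.2 Proof of Lemma 4

By the minimum principle for harmonic functions, $\operatorname{He}(I-\mathbf F)\succeq\eta I$ throughout the closed right half-plane. So $I-\mathbf F$ is invertible there, and $\mathbf W\in\mathcal{RH}_2$.

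Fix a frequency. Write $\Psi=I-\mathbf F=H^{1/2}(I+j\Lambda)H^{1/2}$, where $H=\operatorname{He}\Psi$ and $\Lambda$ is Hermitian with eigenvalues $t_1\ge t_2\ge\cdots$. Since $\Psi\mathbf W=\mathbf F$,

$$
\eta\|\mathbf W\|_F^2\le\operatorname{Re}\operatorname{tr}(\mathbf W^*\Psi\mathbf W)=\operatorname{Re}\operatorname{tr}(\mathbf F^*\mathbf W).
$$

We have $\mathbf F^*-\mathbf F=\Psi-\Psi^*$, whose trace is imaginary, and $\mathbf W=\Psi^{-1}-I$. Therefore

$$
\operatorname{Re}\operatorname{tr}\big((\mathbf F^*-\mathbf F)\mathbf W\big)
=\operatorname{Re}\operatorname{tr}\big(2j\Lambda(I+j\Lambda)^{-1}\big)
=2\sum_k\frac{t_k^2}{1+t_k^2}.
$$

Suppose $t_k>0$. On a subspace of dimension $k$, the number $x^*\Psi x$ lies in the half-plane $\operatorname{Im}z\ge t_k\operatorname{Re}z$. The distance from $1$ to this half-plane is $t_k/\sqrt{1+t_k^2}$. Thus every unit vector of the subspace satisfies

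$$
|\mathbf Fx|\ge|1-x^*\Psi x|\ge t_k/\sqrt{1+t_k^2}.
$$

By Courant–Fischer, the $k$-th largest singular value of $\mathbf F$ obeys the same lower bound. The positive eigenvalues therefore contribute at most $\|\mathbf F\|_F^2$ to $\sum_kt_k^2/(1+t_k^2)$. The same argument for $\Psi^*$ handles the negative ones. Consequently,

$$
\eta\|\mathbf W\|_F^2\le\operatorname{Re}\operatorname{tr}(\mathbf{FW})+4\|\mathbf F\|_F^2.
$$

Since $\mathbf{FW}$ is stable and $O(s^{-2})$, the first term on the right integrates to zero by (8). ∎

### A.3 Proof of Theorem 4(a)

We build a scalar pair that nearly attains equality in Lemma 3(a). We then insert it into the loop at high frequency.

*Step 1: a scalar pair.* Choose $0<a<\pi/2-\beta$ and $a<a'<a+\theta$ so close to their upper limits that

$$
\frac{\tan^2a'}{\varphi(\tan a)+\log(1+\tan^2a')}>\kappa'. \tag{18}
$$

Put $c=\tan a'/\tan a>1$. Let $B_N$ be the stable Butterworth filter with $|B_N(jx)|^2=1/(1+x^{2N})$. Define

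$$
f_N(s)=c-\frac{(c-1)s}{s+\sqrt N(s^2+1)},\qquad g=(\tan a)B_N,\qquad g_r=f_Ng.
$$

Both $g$ and $g_r$ are in $\mathcal{RH}_2$. On the axis, $f_N$ lies on the circle with diameter $[1,c]$, so $\operatorname{Re}(1+\bar gg_r)\ge1$. The angle $\vartheta$ between the complex lines spanned by $(1,g)$ and $(1,g_r)$ satisfies

$$
\tan\vartheta=\frac{|g|\,|f_N-1|}{\big|1+f_N|g|^2\big|}.
$$

As $N\to\infty$, the following limits are uniform in $x$.

- On $|x|\ge1+N^{-3/4}$, $g\to0$, so $\vartheta\to0$.
- On $\big||x|-1\big|\le N^{-3/4}$, $|f_N-1|\le(c-1)\sqrt N\,|x-1/x|\to0$, so $\vartheta\to0$.
- On $|x|\le1-N^{-3/4}$, $|g|\to\tan a$. The real Möbius map $f\mapsto(f-1)\tan a/(1+f\tan^2a)$ sends the circle with diameter $[1,c]$ to the circle with diameter $[0,\tan(a'-a)]$. Hence $\vartheta\le a'-a+o(1)$.

Also, $f_N(jx)\to c$ for $|x|\ne1$. By dominated convergence, the ratio

$$
\frac{\langle|g_r|^2\rangle}{\langle\varphi(|g|)+\log(1+|g_r|^2)\rangle} \tag{19}
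$$

tends to the left side of (18). Fix $N$ so that (19) exceeds $\kappa'$ and $\sup_x\vartheta<\theta$.

*Step 2: insertion into the loop.* Let $\mathbf K_0$ have margin greater than $\sin\beta$, so that $\|\mathbf Z_0\|_\infty<\cot\beta$. Let $E_{11}$ be the $m\times p$ matrix with entry $1$ in position $(1,1)$ and zeros elsewhere. For $\Omega>0$, set

$$
\mathbf Q(s)=g(s/\Omega+\Omega/s)E_{11},\qquad \mathbf Q_r(s)=g_r(s/\Omega+\Omega/s)E_{11}.
$$

The substitution preserves the right half-plane, so both are in $\mathcal{RH}_2$. By (5), there are stabilizing controllers with $\mathbf Z=\mathbf Z_0+\mathbf Q$ and $\mathbf Z_r=\mathbf Z_0+\mathbf Q_r$.

Let $\Omega\to\infty$. On $|\omega|\le\sqrt\Omega$, both $\mathbf Q$ and $\mathbf Q_r$ tend uniformly to zero. On $|\omega|\ge\sqrt\Omega$, the strictly proper $\mathbf Z_0$ does. So the bounded pair $(\mathbf Z,\mathbf Z_r)$ is uniformly close to $(\mathbf Z_0,\mathbf Z_0)$ on the first set and to $(\mathbf Q,\mathbf Q_r)$ on the second. For large $\Omega$, continuity and (4) give

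$$
\|\mathbf Z\|_\infty<\cot\beta,\qquad
\sigma_{\min}(\mathbf R^*\mathbf R_r)>\cos\theta,\qquad
\operatorname{He}(I+\mathbf Z^*\mathbf Z_r)\succ0.
$$

Moreover, $\mathbf V^*\mathbf R^*\mathbf R_r\mathbf V_r=I+\mathbf Z^*\mathbf Z_r$, and $\mathbf V,\mathbf V_r$ are stable with stable inverses. Hence $\det(\mathbf R^*\mathbf R_r)$ has winding number zero, and the hypotheses of Theorem 1 hold.

Finally, substitute $\omega=\Omega x$ in (6) and (9). The function $\mathbf Z_0(j\Omega x)$ tends to zero in $L_2$. The integrals depend continuously on $(\mathbf Z,\mathbf Z_r)$ in $L_2$, by Mirsky's inequality and because $\varphi(z)$ and $\log(1+z^2)$ are 1-Lipschitz in $z^2$. The map $x\mapsto x-1/x$ preserves Lebesgue measure, since the derivatives of its two inverse branches sum to one. Thus $J(\mathbf K_r)/(J(\mathbf K)+S)$ converges to (19), which exceeds $\kappa'$. ∎
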